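# Affine Guided Decoding for Constrained Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models are often steered towards an additive target by raising the logits of the tokens that contribute to it. We ask whether this can move the output *away* from the target. It can, almost completely. For every positive bias there is a model, with an exact denoiser, whose samples consist of 99% target tokens without the bias and 1% with it.

We then determine the token-wise rules that cannot fail in this way. They are exactly the rules that reweight tokens by an *affine* function of their score. For every model and every multiplier schedule, affine guidance never lowers the pass rate at any threshold. At strength $\theta$ and length $L$, a gain $G$ in expected score costs at most $\theta G\log(eL/G)$ in KL divergence, and the leading constant is sharp.

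Finally, suppose that each token has a bounded effect on the conditional mean and variance of the score, and that the variance is of order $L$. We give a parameter-free sampler, with no extra model evaluations, whose output converges in total variation to the exact KL projection for all targets within $o(L^{2/3})$ of the mean.

## 1 Introduction

Many requirements on a generated sequence are sums over its tokens, such as a count of topical words or a molecular weight. Tomasi et al. [1] enforce them in masked diffusion by adding a multiple of each token's score to its logit, with the multiplier updated online. This bias is the KL-optimal way to raise the score of the token being written.

However, each written token also changes the model's predictions elsewhere. Suppose a model outputs $110$ with probability $0.9$ and $001$ otherwise, and that we want at least two ones. Unmask in random order and multiply the odds of a one by $9$. The first token decides the output, and the pass rate *falls* from $0.9$ to
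$$\tfrac13\left(\tfrac{81}{82}+\tfrac{81}{82}+\tfrac12\right)\approx0.83 .$$
How large can this effect be, and is any equally cheap rule free of it?

We answer both questions using **affine guided decoding**. For 0/1 scores, one affine rule differs from logit bias only in its normalisation: it takes one softmax over all masked positions together. In the example, this gives a pass rate of $171/182\approx0.94$.

We prove that logit bias can reverse the score almost completely (Statement 1). Affine rules never lower it, and their distortion is bounded by their gain (Statement 2). Every other continuous token-wise rule can turn near-certain success into near-certain failure (Statement 3). Under a stability assumption, a short opening phase of affine guidance asymptotically solves the sequence-level KL projection that motivates [1] (Statement 4).

## 2 Related Work

**Constrained discrete diffusion.** Tomasi et al. [1] bound constraint violation and a regret defined through the per-step logits. They do not prove a comparison with the unguided pass rate. AdaDual [2] solves a local dual problem using a learned classifier, and its terminal total-variation bound retains a systematic guidance error. Thimmaiah et al. [3] study the trajectory bias of step-wise constrained decoding, and Jeon et al. [4] sample reward tilts using value guidance. Moitra et al. [5] sample linear tilts from a Gaussian score oracle, which is a different primitive from a masked denoiser. Statement 4 gives a vanishing terminal error from the masked denoiser alone.

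**Improvement guarantees.** The closest result for general distributions is that of Jiao, Chen and Li [6]. They show that guiding a continuous diffusion with the score of a reward-reweighted model improves the expected reward. For additive rewards in masked diffusion, Statement 2 needs no second model, covers every threshold and also bounds the distortion.

Guiding unnormalised transition rates is not new [7]. Rojas et al. [8] argue for normalising them in classifier-free guidance, and Che et al. [9] show that token-dependent choices of position bias the output. To our knowledge, the guarantees and the characterisation below are new.

**Techniques.** Lemma 1 is a form of the size-bias construction for sums [10]. Revealing coordinates at value-dependent rates is the idea behind field dynamics [11] and negative-fields localisation [12]. Our counterexamples use a Bayesian predictor that is misled by data it helps to generate, as in misspecified learning [13]. They also use random linear equations to hide information from marginal queries, as in [14]. Wu [15] studies the gap between KL before and after averaging over schedules in unguided parallel sampling.

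## 3 Notation & Preliminaries

Let $p$ be the law of a sequence $Y\in\mathcal V^L$, with $\mathcal V$ finite. A *state* $x$ is a partially masked sequence. It is *possible* if its revealed tokens have positive probability under $p$. We write $U(x)$ for its masked positions.

**Assumption 1** (Exact denoiser). At a possible state $x$, one model evaluation returns $p_{\ell j}(x)=p(Y^\ell=j\mid x)$ for all $\ell\in U(x)$ and $j\in\mathcal V$.

**Assumption 2** (Sequential unmasking). Each step writes one token, and written tokens never change.

This is the fine-step limit of masked diffusion [16]. Unguided sampling then has law exactly $p$, so any distortion is due to guidance.

Time $t$ counts revealed tokens. Thus $x_0$ is fully masked and $x_t$ has $n_t=L-t$ masks. A sampler draws the next pair $(\ell,j)$ with probabilities $a^t_{\ell j}$, which may depend on the history $\mathcal F_t$. Its output law is denoted by $r$.

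## 4 Method: Affine Guided Denoising

**Constraints.** Token $j$ at position $\ell$ has score $b_{\ell j}\in[0,1]$, and $S(y)=\sum_\ell b_{\ell y^\ell}$. Define
$$m_\ell(x)=\sum_jp_{\ell j}(x)b_{\ell j},\qquad M(x)=\mathbb E_p[S\mid x],\qquad v(x)=\operatorname{Var}_p(S\mid x).$$
The *forecast* $M(x)$ is the revealed score plus $\sum_{\ell\in U(x)}m_\ell(x)$, so it needs no extra evaluation. The *gain* of a sampler is $G=\mathbb E_rS-\mathbb E_pS$.

**Objective.** For a target $R$, the ideal output law is the KL projection
$$p^*=\arg\min\{D_{KL}(q\|p):\mathbb E_qS\ge R\}.$$
The *logit-bias sampler* of [1] picks a uniform masked position and tilts its prediction:
$$a^t_{\ell j}=\frac1{n_t}\,\frac{p_{\ell j}(x_t)e^{\lambda_tb_{\ell j}}}{\sum_ip_{\ell i}(x_t)e^{\lambda_tb_{\ell i}}}.\tag{1}$$

### 4.1 Affine Inference

We call a sampler *affine* if
$$a^t_{\ell j}=p_{\ell j}(x_t)\,(c_{t\ell}+\kappa_tb_{\ell j}),\qquad c_{t\ell}\ge0,\quad\kappa_t\ge0.\tag{2}$$
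The coefficients may be any functions of the history for which these probabilities sum to one. The essential point is that all positions share the slope $\kappa_t$. The sampler has *strength at most $\theta$* if $\kappa_t\le\theta/n_t$ always.

Two instances, each of strength at most $\sup_t\theta_t$, are
$$\text{centred rule:}\quad a^t_{\ell j}=\frac{p_{\ell j}\,\big(1+\theta_t(b_{\ell j}-m_\ell)\big)}{n_t},\qquad0\le\theta_t\le1,\tag{3}$$
$$\text{joint rule:}\quad a^t_{\ell j}=\frac{p_{\ell j}\,(1+\theta_tb_{\ell j})}{n_t+\theta_t\sum_{k\in U(x_t)}m_k},\qquad\theta_t\ge0.\tag{4}$$
The centred rule keeps the order uniform. It results from replacing the KL penalty behind (1) by a $\chi^2$ penalty. For 0/1 scores and $\theta_t=e^{\lambda_t}-1$, the joint rule is (1) normalised over all masked positions at once.

Any nonnegative multiplier update can drive (4), including those of [1]. Algorithm 1 uses a very simple one.

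> **Algorithm 1: Front-Loaded Affine Denoising**
>
> **Require:** denoiser, scores $b_{\ell j}$, target $R$.
>
> 1. Let $x$ be fully masked, and set $\theta\leftarrow1$.
> 2. Repeat $L$ times:
>    - Evaluate $p_{\ell j}(x)$ and the forecast $M(x)$.
>    - If $M(x)\ge R+1$, set $\theta\leftarrow0$ for the rest of the run.
>    - Draw $(\ell,j)$ with probability proportional to $p_{\ell j}(x)(1+\theta b_{\ell j})$, and write $j$ at $\ell$.
> 3. Return $x$.

### 4.2 Theoretical Analysis

We first show how badly (1) can fail.

**Statement 1** (Reversal). *Fix $\varepsilon\in(0,\frac12)$ and $0<\lambda_-\le\lambda_+<\infty$. There are a vocabulary, a position-independent 0/1 score and an integer $T$ with the following property. For infinitely many $L$, some model $p$ satisfies*
$$p\big(S\ge(1-\varepsilon)L\big)\ge1-\varepsilon\qquad\text{and}\qquad r\big(S\le\varepsilon L\big)\ge1-\varepsilon$$
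*for every logit-bias sampler whose multipliers, however they are adapted, lie in $[\lambda_-,\lambda_+]$ during the first $T$ steps.*

*Proof.* See Appendix A.4.

Since $T$ does not grow with $L$, this covers the following samplers from [1]:

- static bias of any positive size;
- instantaneous slack with a ceiling on the multiplier, at any step size $\eta$, once $R\ge T$;
- accumulated slack with $\eta\le1/T$, whose multiplier stays within a factor $e$ of its initial value for $T$ steps.

The proof of the violation bound in [1] takes the log-probabilities to be bounded. Our model has zeros, so that proof does not apply to it.

Affine guidance behaves differently, with no condition on the model.

**Statement 2** (Monotonicity and cost). *For every model $p$ and every affine sampler,*
$$r(S\ge s)\ge p(S\ge s)\ \text{ for all }s,\qquad G=\sum_{t<L}\mathbb E[\kappa_tv(x_t)].\tag{5}$$
*If the strength is at most $\theta$, then*
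$$D_{KL}(r\|p)\le\theta\,G\log\frac{eL}{G},\tag{6}$$
*where the right side is $0$ when $G=0$. For the centred rule with $\theta_t\equiv1$, the ratio of the two sides of (6) can be arbitrarily close to $1$.*

*Proof.* See Appendix A.1.

In particular, an affine sampler that gains nothing leaves the output law exactly unchanged. The reason is that one affine step, followed by unguided sampling, reweights whole sequences by a function of their total score alone.

We next show that affinity is necessary. Let $b_{\ell j}=b_j$, scaled so that $\min_jb_j=0$ and $\max_jb_j=1$. A *token-wise rule* is a continuous map $\Phi$ from the probability simplex on $\mathcal V$ to itself, with $\Phi(\nu)_j=0$ whenever $\nu_j=0$. Its sampler picks a uniform masked position $\ell$ and draws from $\Phi(p_{\ell\cdot}(x_t))$.

**Statement 3** (Characterisation). *Every token-wise rule satisfies exactly one of the following.*

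1. *There is a constant $\theta\in[0,1]$ with $\Phi(\nu)_j=\nu_j\big(1+\theta(b_j-\langle\nu,b\rangle)\big)$ for all $\nu$ and $j$. Statement 2 then applies.*
2. *There is $c>0$ such that, for every $\varepsilon>0$, some length $L$, model $p$ on $\mathcal V^L$ and target $R$ satisfy $p(S\ge R+cL)\ge1-\varepsilon$ and $r(S\ge R)\le\varepsilon$.*

*Proof.* See Appendix A.5.

Logit bias with any $\lambda>0$ falls in the second case, even on a binary vocabulary.

### 4.3 Extensions: Reaching the KL Projection

To compare $r$ with the optimum $p^*$, we assume that no single token changes the outlook for the total score by much.

**Assumption 3** (Score stability). There is $C\ge1$ such that $\sigma^2:=\operatorname{Var}_pS\ge L/C$, and
$$|M(x')-M(x)|\le C,\qquad|v(x')-v(x)|\le C$$
whenever a possible state $x'$ is obtained from $x$ by revealing one token.

**Statement 4** (Near-optimality). *Under Assumption 3 there are $c>0$ and $L_0$, depending only on $C$, with the following property. If $L\ge L_0$ and $\Delta:=R-\mathbb E_pS\in[0,cL]$, then Algorithm 1 satisfies $\mathbb E_rS\ge R$ and*
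$$D_{KL}(r\|p^*)\le D_{KL}(r\|p)-D_{KL}(p^*\|p)=O_C\!\left(\frac{\Delta^3}{L^2}+\frac1{\sqrt L}\right).\tag{7}$$
*Both $D_{KL}(r\|p)$ and $D_{KL}(p^*\|p)$ equal $\Delta^2/(2\sigma^2)$ up to the same error.*

*Proof.* See Appendix A.2.

Hence the KL cost is optimal up to a factor $1+o(1)$ whenever $\sqrt L\le\Delta=o(L)$. For $\Delta=o(L^{2/3})$, Pinsker's inequality gives $\|r-p^*\|_{TV}\to0$. The algorithm does not know $C$ or $\sigma^2$.

For comparison, any method that selects one of $N$ unguided samples has $r\le Np$, so it needs $\log N\ge D_{KL}(p^*\|p)$ to be feasible. At $\Delta=L^{0.6}$ this means $\exp(\Omega(L^{0.2}))$ samples. Algorithm 1 uses one pass.

## 5 Examples

**Markov chains.** Assumption 3 holds for chains whose transition probabilities are all at least $\alpha>0$, with a fixed nonconstant score $b_j$.

Conditioned on any state, the forward and backward kernels satisfy a Doeblin condition with constant $\alpha$. Revealing position $\ell$ therefore changes the joint law of the tokens at distance at least $d$, on either one side, by at most $(1-\alpha)^d$ in total variation. Also, the scores at positions $u,w$ always have covariance at most $(1-\alpha)^{|u-w|}$ in absolute value. So the mean score at $u$ changes by at most $(1-\alpha)^{|u-\ell|}$, and the covariance changes by at most $3(1-\alpha)^{\max(|u-\ell|,|w-\ell|)/2}$. Both bounds are summable. Conditioning on the even positions gives $\sigma^2=\Omega(L)$.

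**Repeated tokens.** Let half the positions hold independent fair bits. Split the rest into independent blocks, each holding $d$ copies of one fair bit, and let $S$ count ones. Then $\sigma^2=(d+1)L/8$, and Assumption 3 holds for fixed $d$.

Static bias gives every underlying bit the same mean $\frac12+\Delta/L$, whatever its multiplicity. For $\sqrt L\le\Delta=o(L)$, the leading KL costs are:

| Sampler | $D_{KL}(r\Vert p)$ |
|---|---|
| Static logit bias | $\frac{d+1}{d}\cdot\Delta^2/L$ |
| Algorithm 1, and the optimum | $\frac4{d+1}\cdot\Delta^2/L$ |

Intuitively, a short guided phase touches a block about $d$ times as often as a single bit, which is the correct weighting. Its $\Theta(\Delta)$ strongly guided steps are expensive in trajectory KL, but the output does not record the order in which it was written.

**Left-to-right decoding.** In a fixed order, no rule other than the identity is safe. Suppose $\Phi(\nu)\ne\nu$, and let the first token $j$ have law $\nu$. Let all later tokens score $1$ if $\Phi(\nu)_j<\nu_j$, and $0$ otherwise. The expected score falls by at least $(L-1)\|\Phi(\nu)-\nu\|_{TV}-1$. Statement 2 is thus a benefit of any-order generation.

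## 6 Discussion

Exponential tilting is optimal for one token, but it can drive the whole sequence in the wrong direction. The $\chi^2$ step is the only continuous token-wise rule that preserves the direction for every model. Affine guidance has the same computational cost as logit bias. When it is concentrated at the start of denoising, it also recovers the sequence-level KL projection under score stability.

**Limitations.** The results are theoretical, and we ran no experiments. They assume consistent conditionals, one token per step and a single additive score. Statement 1 is a worst-case construction with very large constants, and it does not cover accumulated slack with a large step size. Statement 2 does not promise that the gain is large. Statement 4 enforces the constraint in expectation, as formulated in [1], and we do not claim that the exponent $2/3$ is best possible.

## A Additional Proofs

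Write $M_t=M(x_t)$. Expectations without a subscript refer to the sampler, whose output is $x_L$. Auxiliary notation is local to each subsection.

### A.1 Monotonicity and Cost

**Lemma 1.** *For an affine sampler and any $F:\mathcal V^L\to\mathbb R$,*
$$\mathbb E\big[\mathbb E_p[F\mid x_{t+1}]\,\big|\,\mathcal F_t\big]=\mathbb E_p[F\mid x_t]+\kappa_t\operatorname{Cov}_p(F,S\mid x_t).\tag{8}$$
*Moreover, $\Gamma_t:=\mathbb E[S(x_L)-M_t\mid\mathcal F_t]$ lies in $[0,n_t]$, and*
$$D_{KL}(r\|p)\le\sum_{t<L}\mathbb E[\kappa_t\Gamma_t].\tag{9}$$

*Proof.* For a completion $y$ of $x_t$, put
$$W_t(y)=\sum_{\ell\in U(x_t)}(c_{t\ell}+\kappa_tb_{\ell y^\ell}).$$
This is $\kappa_tS(y)$ plus a term that does not depend on the completion. Since (2) sums to one, $\mathbb E_p[W_t\mid x_t]=1$. Therefore
$$W_t(y)=1+\kappa_t(S(y)-M_t).$$
The left side of (8) equals
$$\sum_{\ell,j}(c_{t\ell}+\kappa_tb_{\ell j})\,\mathbb E_p[F\,\mathbf 1_{Y^\ell=j}\mid x_t]=\mathbb E_p[FW_t\mid x_t],$$
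which proves (8).

Taking $F=S$ shows that $M_t$ is a submartingale ending at $S(x_L)$, so $\Gamma_t\ge0$. Only $n_t$ scores remain undecided, so $\Gamma_t\le n_t$.

By the chain rule, a trajectory $(\ell_t,j_t)_{t<L}$ with output $y$ has probability
$$P=p(y)\prod_t(c_{t\ell_t}+\kappa_tb_{\ell_tj_t}).$$
Define a second trajectory law $Q$ as follows. Draw $y\sim p$ first. At step $t$, reveal position $\ell$ with probability $(c_{t\ell}+\kappa_tb_{\ell y^\ell})/W_t(y)$, choosing uniformly if $W_t(y)=0$.

The output law under $Q$ is $p$, and $P/Q=\prod_tW_t(y)$ wherever $P>0$. Data processing and $\log(1+z)\le z$ give
$$D_{KL}(r\|p)\le\sum_t\mathbb E\log W_t(x_L)\le\sum_t\mathbb E[\kappa_t(S(x_L)-M_t)].$$
Since $\kappa_t$ is $\mathcal F_t$-measurable, this is (9). ∎

**Proof of Statement 2.** Sum (8) over $t$ and take expectations. With $F=\mathbf 1_{S\ge s}$, every covariance is nonnegative, because $F$ is a nondecreasing function of $S$. With $F=S$, we obtain the formula for $G$. This proves (5).

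Since $\mathbb EM_t\ge M_0$, we have $\mathbb E\Gamma_t\le\min(G,n_t)$. Using $\Gamma_t\ge0$ and $\kappa_t\le\theta/n_t$ in (9),
$$D_{KL}(r\|p)\le\theta\sum_{n=1}^L\min(1,G/n)\le\theta\int_0^L\min(1,G/u)\,du=\theta G\log\frac{eL}G.$$

For sharpness, let $S$ count ones in a binary string and put $A=\log L$. Give $1^L$ probability $A/(A+L)$, and give each string with exactly one zero probability $1/(A+L)$.

Suppose that only ones have been revealed and $n$ masks remain. The denoiser predicts a zero with probability $1/(A+n)$ at each masked position. The centred rule with $\theta_t=1$ squares this probability. Hence
$$r(1^L)\ge1-\sum_{n\ge1}(A+n)^{-2}\ge1-1/A.$$
It follows that $G\to1$ and
$$D_{KL}(r\|p)\ge r(1^L)\log\frac{A+L}A-\log2=(1-o(1))\log L,$$
which matches (6). Concatenating $k$ independent copies multiplies the length, gain and KL by $k$, so sharpness also holds for large $G$. ∎

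### A.2 Near-Optimality

Implied constants depend only on $C$. Let $\tau$ be the first time at which $M_t\ge R+1$, with $\tau=L$ if there is none. Then $1/(2L)\le\kappa_t\le1/n_t$ for $t<\tau$, and $\kappa_t=0$ afterwards.

Set $k=\lceil1536\,C^4(\Delta+\log L)\rceil$. Choose $c\le1/C$ small enough and $L_0\ge3$ large enough that $k\le L/(2C^2)$. For $t\le k$ we then have
$$v(x_t)\ge\sigma^2-Ck\ge\sigma^2/2\ge L/(2C).$$

*Feasibility.* By (8), $M_t$ has drift at least $1/(4C)$ while $t<\tau\wedge k$. On $\{\tau>k\}$ we have $M_k-M_0<\Delta+1\le k/(8C)$, so the martingale part of $M_k-M_0$ is at most $-k/(8C)$. Its increments are bounded by $2C$, and Azuma's inequality gives
$$\Pr(\tau>k)\le e^{-k/(512C^4)}\le L^{-3}.$$
The forecast is a martingale after $\tau$. Hence $\mathbb E_rS=\mathbb EM_\tau\ge(R+1)(1-L^{-3})\ge R$.

*Upper bound.* Put $D_t=R+1+C-M_t$. Since $M_\tau\le R+1+C$, we have $0\le\Gamma_t\le D_t$ on $\{t<\tau\}$. On the same event, (8) gives
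$$\mathbb E[D_{t+1}^2-D_t^2\mid\mathcal F_t]\le-2\kappa_tv(x_t)D_t+C^2.$$
Summing over $t<\tau\wedge k$ yields
$$2(\sigma^2-Ck)\,\mathbb E\sum_{t<\tau\wedge k}\kappa_tD_t\le(\Delta+1+C)^2+C^2k.$$
For $t\ge k$ we have $\kappa_t\Gamma_t\le\mathbf 1_{\tau>k}$. Substituting into (9),
$$D_{KL}(r\|p)\le\frac{(\Delta+1+C)^2+C^2k}{2(\sigma^2-Ck)}+L^{-2}=\frac{\Delta^2}{2\sigma^2}+O\!\left(\frac{k\Delta^2}{L^2}+\frac kL\right).$$
Considering $\Delta\le\sqrt L$ and $\Delta>\sqrt L$ separately shows that the error is $O(\Delta^3/L^2+L^{-1/2})$.

*Lower bound.* Run the unguided sampler, and let $\delta M$ and $\delta v$ be the one-step changes of $M$ and $v$. Conditionally on the past, $\mathbb E\,\delta M=0$. The law of total variance gives $\mathbb E[\delta v+(\delta M)^2]=0$.

Both changes are bounded by $C$. For $\lambda\in[0,1]$, Taylor expansion therefore gives
$$\mathbb E\big[e^{\lambda\,\delta M+\lambda^2\delta v/2}\,\big|\,\mathcal F_t\big]\le e^{O(\lambda^3)}.$$
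Iterating, and using $v(x_L)=0$,
$$\log\mathbb E_pe^{\lambda(S-M_0)}\le\lambda^2\sigma^2/2+O(\lambda^3L).$$
Take $\lambda=\Delta/\sigma^2\le1$. The Gibbs variational inequality gives
$$D_{KL}(p^*\|p)\ge\lambda\Delta-\log\mathbb E_pe^{\lambda(S-M_0)}\ge\frac{\Delta^2}{2\sigma^2}-O\!\left(\frac{\Delta^3}{L^2}\right).$$

*Conclusion.* We use Csiszár's inequality [17]: if $p^*$ minimises $D_{KL}(\cdot\|p)$ over a convex set containing $r$, then
$$D_{KL}(r\|p)\ge D_{KL}(r\|p^*)+D_{KL}(p^*\|p).$$
Together with the two bounds above, this proves Statement 4. ∎

### A.3 Two Lemmas for the Counterexamples

**Lemma 2.** *Let $Z_t$ be adapted, with increments bounded by $B$ and drift at least $c>0$ before a stopping time $\tau$. For all $A,\beta>0$ there is $n=n(A,B,c,\beta)$ such that, with probability at least $1-\beta$, we have $Z_t\ge Z_0+A$ whenever $n\le t\le\tau$.*

*Proof.* Replace the increments after $\tau$ by $c$. Azuma's inequality gives $\Pr(Z_t-Z_0\le ct/2)\le e^{-c^2t/(32B^2)}$. Sum over $t\ge n$, with $n\ge2A/c$ large. ∎

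**Lemma 3.** *Fix $T$ and the vocabulary. Let $\tilde p$ be models, indexed by $L\to\infty$, in which every possible state with at most $T$ revealed tokens has probability bounded below independently of $L$. Let $p=\tilde p(\cdot\mid E)$, where $\tilde p(E)\to1$. Then the first $T$ steps of a token-wise sampler under $p$ and under $\tilde p$ are within $o(1)$ in total variation. The same holds for (1), uniformly over multipliers that are functions of the history with values in a fixed compact interval.*

*Proof.* The probability of each state changes by at most $\tilde p(E^c)$. So for large $L$, the two models have the same possible states up to time $T$, and their denoisers differ by $o(1)$ uniformly before time $T$. The rules are uniformly continuous in the denoiser output. Couple the two runs step by step. ∎

### A.4 Reversal

We build a mixture of topics $0,\dots,J$. The first has a high score and nearly all the prior mass, and the last has a low score. We show that the biased sampler moves the posterior from each topic to a later one.

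**Step 1: a chain of topics.** Put
$$\gamma=\varepsilon/8,\qquad\omega=1-e^{-\lambda_-},\qquad\rho_i=1-2\gamma-(i-1)\omega\gamma^2/4.$$
Let $K$ be least with $\rho_{K+1}\le3\gamma$. For $1\le i\le K$, $u\in[0,1]$ and $s\in\{\pm1\}^{K+1}$, define
$$f_{i,u}(s)=\mu_{i,u}+\gamma\big((1-u)s_i+us_{i+1}\big),\qquad\mu_{i,u}=\rho_i-\omega\gamma^2\Big(\frac{3u}4-\frac{u^2}2\Big).$$
These functions take values in $[\gamma,1-\gamma]$. They satisfy $f_{i,1}=f_{i+1,0}$ for $i<K$, together with $f_{1,0}\ge1-3\gamma$ and $f_{K,1}\le\varepsilon/2$.

For a bit $b$, write $f[b|s]=f(s)^b(1-f(s))^{1-b}$. When $f$ depends only on $(s_i,s_{i+1})$, define a law $Q_{i,f,\lambda}$ as follows. First draw $s_i$ uniformly. Then draw $(s_{i+1},b)$ with probability proportional to $f[b|s]e^{\lambda b}$.

Take $f=f_{i,u}$ and $\lambda\in[\lambda_-,\lambda_+]$. Put $\vartheta=e^\lambda-1$ and $Z_\pm=1+\vartheta(\mu_{i,u}\pm\gamma(1-u))$. Direct computation gives
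$$\begin{aligned}\mathbb E_{Q_{i,f,\lambda}}\,\partial_u\log f_{i,u}[b|s]&=\frac\vartheta2\sum_\pm\frac{\mp\gamma-\omega\gamma^2(\frac34-u)}{Z_\pm}\\&=\frac{\vartheta\gamma^2}{Z_+Z_-}\Big[\vartheta(1-u)-\omega(1+\vartheta\mu_{i,u})\big(\tfrac34-u\big)\Big].\end{aligned}\tag{10}$$
Since $\vartheta\ge\omega(1+\vartheta\mu_{i,u})$, the bracket is at least $\omega/4$. Thus (10) is bounded below by a positive constant, uniformly in $i,u,\lambda$.

Choose a large integer $N$, put $J=KN$, and set $f_{(i-1)N+h}=f_{i,h/N}$ for $0\le h\le N$. Say that $k$ is in *cycle $i$* if $(i-1)N<k\le iN$. Define
$$\xi_k=\log\frac{f_k[b|s]}{f_{k-1}[b|s]},\qquad|\xi_k|\le\log(1/\gamma).$$
As $N\to\infty$, $N\xi_k$ approximates the derivative in (10) uniformly, and $Q_{i,f,\lambda}$ is uniformly continuous in $f$. So we can fix $N$ and $c_0>0$ such that
$$\mathbb E_{Q_{i,f,\lambda}}\xi_k\ge c_0\tag{11}$$
for every $k$ in cycle $i$, every convex combination $f$ of $f_{k-1}$ and $f_k$, and every $\lambda\in[\lambda_-,\lambda_+]$. Put $\delta=\min(c_0/8,1/(2J))$.

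**Step 2: the model.** A token is a triple
$$(s,b,\phi)\in\{\pm1\}^{K+1}\times\{0,1\}\times\{0,\dots,J\}.$$
Its score is $b$, and we call $\phi$ its *flag*. Each position has a fixed *type* $(\alpha_i,z_i)_{i\le K+1}$, with $\alpha_i\in\mathbb F_2$ and $z_i\in\mathbb F_2^{D_i}$. We take $L$ to be a multiple of the number of types and use all types equally often. The dimensions $D_i$ and the weights $w_k$ below are chosen in Step 3, independently of $L$.

Define $\tilde p$ as follows.

- Independently draw uniform keys $h_i\in\mathbb F_2^{D_i}$ and a topic $I$ with $\Pr(I=k)\propto w_k$.
- At each position, set $s_i=(-1)^{\alpha_i+\langle z_i,h_i\rangle}$.
- Independently across positions, draw $b\sim\mathrm{Bernoulli}(f_I(s))$.
- Independently draw each flag. It takes each of the values $1,\dots,I$ with probability $\delta$, and is $0$ otherwise.

The likelihood of the revealed tokens factorises over the keys and the topic. Hence these are independent in the posterior, and each key is uniform on the solutions of its revealed linear equations. At a masked position, $s_i$ is therefore determined if $z_i$ lies in the span of the revealed positions' vectors $z_i$, and is uniform otherwise. A flag $k$ rules out all topics below $k$.

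Let $E$ be the event that no flag equals $J$ or that $S\le\varepsilon L$. Set $p=\tilde p(\cdot\mid E)$. Flag $J$ occurs only under topic $J$, where $f_J\le\varepsilon/2$. Hoeffding's inequality therefore gives $\tilde p(E)\to1$. A possible state with at most $T$ revealed tokens has $\tilde p$-probability at least $\Pr(I=J)\,2^{-\sum_iD_i}(\gamma\delta)^T$. So Lemma 3 applies.

**Step 3: time scales.** Fix a small $\zeta\in(0,\varepsilon/2]$, specified in Step 4 in terms of $c_0,\gamma,\lambda_+$. Choose an integer $H$ with $2^{-H}\le\min(\zeta,\varepsilon/(4K))$.

Starting from $T_0=0$ and $w_0=1$, define recursively
$$w_k=\tfrac12\zeta\gamma^{T_{k-1}}w_{k-1},\qquad t_k=T_{k-1}+2H,\qquad T_k=t_k+N_k+N'.$$
The integers $N_k$ and $N'$ are specified in Step 4. They depend only on the fixed constants and on $w_k/w_{k-1}$ and $t_k$, so the recursion is well defined. Finally, put
$$T=T_J,\qquad D_i=T_{(i-1)N}+H.$$
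We have $\sum_{k\ge1}w_k\le\zeta$, so $\Pr(I=0)\ge1-\varepsilon/2$. Since $f_0\ge1-3\gamma$, it follows that $p(S\ge(1-\varepsilon)L)\ge1-\varepsilon$ for large $L$.

**Step 4: the posterior moves along the chain.** Run the sampler on $\tilde p$. Let $F_t$ be the largest flag among the first $t$ tokens, with $F_0=0$.

Let $\mathcal S_i$ be the event that the vectors $z_i$ of the first $D_i+H$ revealed positions span $\mathbb F_2^{D_i}$. Positions are drawn uniformly without replacement. A union bound over nonzero linear functionals gives $\Pr(\mathcal S_i^c)\le2^{-H}+o(1)$.

Fix $k$ in cycle $i$. The event $\mathcal S_i$ is decided by time $t_k$. Suppose that it holds, and consider a time $t\in[t_k,T_k)$ with $F_t=k-1$. Then:

- Topics below $k-1$ have posterior probability zero. Topics above $k$ have total posterior probability at most $\gamma^{-T_k}\sum_{k'>k}w_{k'}/w_k\le\zeta$, because each revealed token multiplies their odds against topic $k$ by at most $1/\gamma$.
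- The type of the next position is within $T/L$ of uniform in total variation.
- For a uniform type, the denoiser knows $s_i$, and this sign is uniform because $\alpha_i$ is. Independently, $z_{i+1}$ lies outside the revealed span with probability at least $1-2^{T_k-D_{i+1}}\ge1-\zeta$. In that case the denoiser regards $s_{i+1}$ as uniform.

Consequently, the next triple $(s_i,s_{i+1},b)$ has a law within $O_{\lambda_+}(\zeta)+T/L$ of $Q_{i,f,\lambda_t}$, for some convex combination $f$ of $f_{k-1}$ and $f_k$. By (11), the conditional mean of $\xi_k$ is at least $c_0/2$ once $\zeta$ is small and $L$ is large. This fixes $\zeta$.

Let $Z_t$ be the sum of $\xi_k-2\delta$ over the first $t$ tokens. At the times just considered, its drift is at least $c_0/4$. Each flag below $k$ multiplies the odds of topic $k$ against topic $k-1$ by at least
$$\frac{1-k\delta}{1-(k-1)\delta}\ge e^{-2\delta}.$$
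So while $F_t=k-1$, the posterior log-odds of $k$ against $k-1$ are at least $\log(w_k/w_{k-1})+Z_t$. Also, $Z_{t_k}\ge-t_k(\log(1/\gamma)+1)$.

Put $\beta=\varepsilon/(8J)$. On $\mathcal S_i\cap\{F_{t_k}=k-1\}$, apply Lemma 2 from time $t_k$, stopping when $F_t\ge k$ or $t=T_k$. It provides $N_k$ such that, except with probability $\beta$, the log-odds are nonnegative at every $t\in[t_k+N_k,T_k)$ with $F_t=k-1$.

At each such time, topic $k$ has posterior probability at least $1/3$. The next flag then equals $k$ with probability at least $q=\delta e^{-\lambda_+}/3$. Choose $N'$ with $(1-q)^{N'}\le\beta$. We conclude that
$$\Pr\big(\mathcal S_i\ \text{and}\ F_{T_{k-1}}=F_{T_k}=k-1\big)\le2\beta.$$

If $F_T<J$, the least $k$ with $F_{T_k}<k$ satisfies $F_{T_{k-1}}=F_{T_k}=k-1$. Therefore
$$\Pr(F_T<J)\le2J\beta+K2^{-H}+o(1)\le\varepsilon/2+o(1),$$
uniformly over the multiplier schedules.

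By Lemma 3, for large $L$ the sampler run on $p$ writes flag $J$ with probability at least $1-\varepsilon$. Whatever its later multipliers are, it visits only possible states, so its output lies in $E$. Any output in $E$ that contains flag $J$ has $S\le\varepsilon L$. ∎

### A.5 Characterisation

The two alternatives exclude each other by Statement 2. For $\nu$ in the interior of the simplex, put $w(\nu)_j=\Phi(\nu)_j/\nu_j$. We distinguish whether there exist interior points $\nu,\nu'$ and zero-sum vectors $d,d'$ with
$$\langle w(\nu),d\rangle+\langle w(\nu'),d'\rangle>0>\langle b,d+d'\rangle.\tag{12}$$

**Suppose that none exist.** Fix $\nu,\nu'$. The linear functional of $(d,d')$ on the left of (12) is nonpositive on the open half-space where the functional on the right is negative. It is therefore a nonnegative multiple of that functional.

Hence $w(\nu)$ and $w(\nu')$ both equal $\theta b$ up to additive constants, with the same $\theta\ge0$. Since $b$ is nonconstant and the pair was arbitrary, one $\theta$ serves for all interior points. Normalisation gives $w(\nu)_j=1+\theta(b_j-\langle\nu,b\rangle)$. Nonnegativity forces $\theta\le1$, and continuity extends the formula for $\Phi$ to the boundary. This is the first alternative.

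**Suppose that (12) holds.** We may assume $\varepsilon<1$. For $\pi\in[0,1]$ and small $h>0$, consider
$$\frac12\sum_j\Phi(\nu+\pi hd)_j\log\Big(1+\frac{hd_j}{\nu_j}\Big)+\frac12\sum_j\Phi(\nu'+\pi hd')_j\log\Big(1+\frac{hd'_j}{\nu'_j}\Big).\tag{13}$$
Uniformly in $\pi$, this equals $h/2$ times the left side of (12), plus $o(h)$. Fix $h$ so that $\nu+hd$ and $\nu'+hd'$ are interior and (13) is at least some $c_0>0$. Put $c=-h\langle b,d+d'\rangle/8>0$.

Call a fraction $\delta\le\frac12$ of the positions *markers*, and split the rest into two equal classes. Choose tokens $j_1$ and $j_0$ with scores $1$ and $0$. Define two product laws:

- Topic A uses $\nu$ and $\nu'$ on the two classes, and writes $j_1$ at every marker.
- Topic B uses $\nu+hd$ and $\nu'+hd'$, and writes $j_0$ at every marker.

Their mean scores satisfy $\mathbb E_AS-\mathbb E_BS\ge2cL$. Let $\tilde p$ be their mixture with weight $\varepsilon/2$ on B, and put $R=\mathbb E_BS+cL/2$.

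Let $E$ be the event that the markers show $j_1$ or that $S<R$, and set $p=\tilde p(\cdot\mid E)$. By Hoeffding's inequality, $\tilde p(E)\to1$, and $p(S\ge R+cL)\ge1-\varepsilon$ for large $L$. All positive token probabilities under A and B are fixed, so Lemma 3 applies.

Over a fixed number of steps we may therefore run the sampler on $\tilde p$, with independently drawn position classes, at a cost of $o(1)$. The number of steps before the first marker is then geometric. Conditionally on it, the earlier steps follow the process without markers. In that process, the posterior log-odds of B have bounded increments. Their drift is (13), with $\pi$ the current posterior probability of B.

The rule $\Phi$ is continuous and fixes the point mass at $j_0$. So once the log-odds exceed a suitable constant, a marker receives $j_0$ with probability at least $1-\varepsilon/8$. By Lemma 2, there is $n$, independent of $\delta$, such that with probability at least $1-\varepsilon/8$ the log-odds exceed that constant from time $n$ onwards.

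Choose a rational $\delta\in(0,\varepsilon/(8n)]$, and then $T$ with $(1-\delta)^T\le\varepsilon/8$. With probability at least $1-\varepsilon/2-o(1)$, the first marker arrives after step $n$, by step $T$, and receives $j_0$. Under $p$, this forces $S<R$. Taking $L$ large and suitably divisible gives the second alternative. ∎
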